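# The Limiting Spectra of Sample Correlation Matrices with Heavy Tails When $p/n\to0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R_n$ be the sample correlation matrix of an $n\times p$ real data matrix whose entries are i.i.d. copies of a non-degenerate $\xi$, where $p\to\infty$ and $p/n\to0$. With no moment assumption, we show that the spectral distribution of $T_n=\frac12\sqrt{n/p}\,(R_n-I)$ is asymptotically unchanged when the correlation coefficients are resampled independently by random permutations. This leads to a necessary and sufficient condition for the semi-circular law. A finite variance suffices, but attraction to the normal law does not: if $P(|\xi|>x)\sim cx^{-2}$ and $\log p/\log n\to\theta$, the limit is a semicircle of squared radius $1-(1-\theta)^2/2$. Suppose instead that $P(|\xi|>x)\sim cx^{-\alpha}$ with $0<\alpha<2$, that $\xi$ is symmetric if $\alpha=1$, and that $p\log(n/p)\gg n^{1-\alpha}$ if $\alpha<1$. Then the spectrum of $R_n-I$ has a limit on the scale $((p/n)\log(n/p))^{1/\alpha}$, and we find its density in closed form.

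*AMS subject classification.* 60B20, 60F05, 62H20.

*Keywords and phrases.* Sample correlation matrix, semi-circular law, heavy tails, permutation distribution, quasirandom group.

## 1 Introduction

To test the independence of $p$ variates from a sample of size $n$, one can compare the eigenvalues of the sample correlation matrix $R_n$ with their null distribution. Jiang (2004) found two such distributions for i.i.d. entries. When $p/n$ has a positive limit, the Marčenko–Pastur law holds under a second moment. When $p/n\to0$, the matrix $T_n=\frac12\sqrt{n/p}\,(R_n-I)$ obeys the semi-circular law, provided the fourth moment is finite and $p/\sqrt n\to\infty$.

The role of the tails in the first result is well understood. Bai and Zhou (2008) extended it to the whole domain of attraction of the normal law. Heiny and Yao (2022) found different limits, described by their moments, for symmetric tails of index $\alpha<2$. For the second result, the best work known to us is Theorem 2.9 of Dörnemann, Fleermann and Heiny (2025). It gives the semi-circular law if $n^2EY_{11}^4/p\to0$, where $Y_{11}$ is an entry of a centered column scaled to unit length. For $p=n^\theta$ this covers tail indices $\alpha>4-2\theta$.

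Under the null hypothesis, a correlation coefficient is a statistic of a random permutation. We ask whether the spectrum can detect that the $\binom p2$ coefficients are built from only $p$ independent permutations. We show that it cannot when $p/n\to0$, whatever the population. This determines exactly when Jiang's semi-circular law holds, and what replaces it for power tails.

We now give the setting. Throughout,
$$p=p_n\to\infty,\qquad p/n\to0. \tag{1.1}$$
The real $n\times p$ matrix $X=(x_{ki})$ has columns $x_1,\dots,x_p$, and $R_n=(\rho_{ij})$ is their Pearson correlation matrix. We put $\rho_{ii}=1$, and $\rho_{ij}=0$ for $j\neq i$ if $x_i$ is constant. The empirical distribution of the eigenvalues of $A$ is $F^A$, and $L$ is the Lévy distance.

For $i<j$, let $\kappa_{ij}$ be a real measurable function on $\mathbb R^n\times\mathbb R^n$ with $\kappa_{ij}(\pi x,\pi y)=\kappa_{ij}(x,y)$ for every permutation $\pi$ of the coordinates. Multiples of the Pearson, Spearman and Kendall coefficients are examples. Let $\pi_{ij}$, $i<j$, be independent uniform even permutations, independent of $X$. Define symmetric matrices $H$ and $W$, with zero diagonals, by
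$$H_{ij}=\kappa_{ij}(x_i,x_j),\qquad W_{ij}=\kappa_{ij}(x_i,\pi_{ij}x_j),\qquad i<j. \tag{1.2}$$
Given $X$, the entries of $W$ above the diagonal are independent.

**Theorem 1.1.** *Assume (1.1). Suppose $x_1,\dots,x_p$ are independent and each has exchangeable coordinates. Their laws may differ and may depend on $n$. If*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\frac1p\sum_{i<j}E\min(H_{ij}^2/M^2,1)=0, \tag{1.3}$$
*then $L(F^H,F^W)\to0$ in probability.*

Since $E\rho_{ij}^2\le1/(n-1)$ for $i\ne j$, condition (1.3) always holds for $H=T_n$.

In the remaining statements the $x_{ki}$ are i.i.d. copies of a fixed non-degenerate $\xi$. Write $\xi\in\mathrm{DAN}$ if $\xi$ is in the domain of attraction of the normal law, that is, if $E\xi^2\mathbf 1\{|\xi|\le x\}$ is slowly varying. In that case put
$$\ell(x)=E(\xi-E\xi)^2\mathbf 1\{|\xi-E\xi|\le x\}$$
and choose $b_n\to\infty$ with $n\ell(b_n)\sim b_n^2$. Let $U,U'$ be independent with distribution function $\ell(x)/\ell(b_n)$ on $[0,b_n]$, and set
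$$\sigma_n^2=P\big(UU'\le b_n^2\sqrt{p/n}\big). \tag{1.4}$$
Let $SC_\sigma$ be the semi-circular law on $[-\sigma,\sigma]$, with $SC_0=\delta_0$.

**Theorem 1.2.** *Assume (1.1).*

*(i) If $\xi\in\mathrm{DAN}$, then $L(F^{T_n},SC_{\sigma_n})\to0$ in probability.*

*(ii) $F^{T_n}\to SC_1$ weakly in probability if and only if $\xi\in\mathrm{DAN}$ and $\sigma_n\to1$.*

**Corollary 1.1.** *Assume (1.1). Convergence below is weak convergence in probability.*

*(i) If $\xi\in\mathrm{DAN}$ and $\ell(x^2)/\ell(x)\to1$, in particular if $E\xi^2<\infty$, then $F^{T_n}\to SC_1$. If $p\le n^{1-\delta}$ for some $\delta>0$, the conditions $\xi\in\mathrm{DAN}$ and $\ell(x^2)/\ell(x)\to1$ are also necessary.*

*(ii) If $P(|\xi|>x)\sim cx^{-2}$ with $c>0$ and $\log p/\log n\to\theta\in[0,1]$, then $F^{T_n}\to SC_\sigma$ with $\sigma^2=1-(1-\theta)^2/2$.*

Thus Student data with two degrees of freedom obey the usual Marčenko–Pastur law, yet at $p=\sqrt n$ they give a semicircle of radius $\sqrt{7/8}$. For heavier tails both the scale and the shape change.

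**Theorem 1.3.** *Assume (1.1) and $P(|\xi|>x)\sim cx^{-\alpha}$, where $c>0$ and $0<\alpha<2$. If $\alpha=1$, assume that $\xi$ is symmetric. If $\alpha<1$, assume that $n^{\alpha-1}p\log(n/p)\to\infty$. Put*
$$\tau_n=\left(\frac{8\sin(\pi\alpha/2)}{\pi\alpha}\cdot\frac pn\log\frac np\right)^{1/\alpha}.$$
*Then $F^{(R_n-I)/\tau_n}$ converges weakly in probability to the law $\mu_\alpha$ with*
$$\int\frac{\mu_\alpha(dx)}{x-z}=-\frac{2}{z\big(1+\sqrt{1+(-\mathrm iz)^{-\alpha}}\big)},\qquad \operatorname{Im}z>0, \tag{1.5}$$
*where powers are principal. Its density is*
$$f_\alpha(x)=\frac{2}{\pi|x|}\operatorname{Im}\frac1{1+\sqrt{1+e^{-\mathrm i\pi\alpha/2}|x|^{-\alpha}}}.$$

The density has order $|x|^{\alpha/2-1}$ at zero and $|x|^{-1-\alpha}$ at infinity. At $\alpha=2$, formula (1.5) gives $SC_1$.

**Remark 1.** All these limits hold almost surely if $p/\log n\to\infty$, however the matrices for different $n$ are coupled.

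**Remark 2.** Theorem 1.1 fails if $p/n$ has a positive limit. For normal data, $H=R_n-I$ then has a shifted Marčenko–Pastur limit, while $W$ has a semi-circular one.

**Remark 3.** The growth condition for $\alpha<1$ marks a change of regime. If $n^{\alpha-1}p\log(n/p)\to0$, the sample means dominate, and $F^{n(R_n-I)}$ is asymptotically the law of $(\sum_kx_{k1})^2/\sum_kx_{k1}^2$. This is shown at the end of Section 2.

We prove Theorem 1.1 by replacing one row at a time, following Lindeberg's method (see Chatterjee, 2006). The key input is that the alternating group has no small non-trivial representation. Lemma 2.1, which uses this fact, is the multiplicity argument of Sarnak and Xue (1991) and Gowers (2008). The new work is to turn it into a comparison that is uniform over quadratic forms. Related Wigner behavior is known for the nonlinear part of inner-product kernel matrices with light-tailed data (Cheng and Singer, 2013; Dubova et al., 2023).

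The resolvent calculation for Theorem 1.3 follows the method for heavy-tailed Wigner matrices of Ben Arous and Guionnet (2008), Belinschi, Dembo and Guionnet (2009), and Bordenave, Caputo and Chafaï (2011). There it gives an integral equation. Here the column norms make the equation quadratic. The effect of products of heavy-tailed variables on normalizing constants is classical in fixed dimension; see Maller (1981) and Davis and Resnick (1986).

## 2 Proofs

Write $A_n\approx B_n$ if $L(EF^{A_n},EF^{B_n})\to0$. We use four standard facts.

**(a)** We have $\|F^A-F^B\|_\infty\le\operatorname{rank}(A-B)/p$ and $L^3(F^A,F^B)\le\operatorname{tr}(A-B)^2/p$ (Bai and Silverstein, 2010, Theorem A.43 and Corollary A.41). So $A_n\approx B_n$ if either bound has expectation $o(1)$.

**(b)** Suppose $A$ is a function of $p$ independent elements, and changing one of them changes $A$ by rank at most two. By (a) and McDiarmid's inequality,
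$$P(|F^A(t)-EF^A(t)|>\epsilon)\le2e^{-p\epsilon^2/2},$$
and likewise for left limits. Applying this at quantiles of $EF^A$ gives $\|F^A-EF^A\|_\infty\to0$ in probability, and almost surely if $p/\log n\to\infty$. This covers $R_n$ and $H$. It also covers $W$, with elements $(x_j,\pi_{1j},\dots,\pi_{j-1,j})$. Hence only expected distributions need be considered, and Remark 1 follows.

**(c)** Suppose $(EF^{A_n})$ is tight. Let $\Lambda_n,\Lambda_n'$ be diagonal, each with identically distributed diagonal entries, tending in probability to $1$ and $0$ respectively. Then $\Lambda_n(A_n+\Lambda_n')\Lambda_n\approx A_n$. Indeed, by (a) we may reset the entries that are more than $\epsilon$ from their limits, and then apply the eigenvalue inequalities of Weyl and Ostrowski.

**(d)** For a uniform permutation $\pi$, the sum $\sum_kc_{k\pi(k)}$ has mean $n^{-1}\sum_{k,l}c_{kl}$ and variance $v=(n-1)^{-1}\sum_{k,l}(c_{kl}-c_{k\cdot}-c_{\cdot l}+c_{\cdot\cdot})^2$, where dots denote averages (Hoeffding, 1951). In particular,
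$$0\le\sum_{k,l}c_{kl}^2-(n-1)v\le n\sum_kc_{k\cdot}^2+n\sum_lc_{\cdot l}^2. \tag{2.1}$$
The same formulas hold for a uniform even permutation when $n\ge4$, by double transitivity.

Theorem 1.1 needs four lemmas. Let $\mathcal A_n$ be the alternating group, $n\ge6$, and put $D=n-1$. Every non-trivial irreducible complex representation of $\mathcal A_n$ has dimension at least $D$ (James and Kerber, 1981, Section 2.5). Write $E_g$ for the average over $g\in\mathcal A_n$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the corresponding inner product and norm. Euclidean length is $|\cdot|$. Put
$$f^u(g)=f(u^{-1}g),\qquad \Phi_f(g,g')=E_uf^u(g)\overline{f^u(g')}.$$

**Lemma 2.1.** *If $E_gf=0$, then $E_u|\langle\phi,f^u\rangle|^2\le\|\phi\|^2\|f\|^2/D$ for every $\phi$. Also $|\Phi_f|\le\|f\|^2$, $E_{g,g'}\Phi_f=0$ and $E_{g,g'}|\Phi_f|^2\le\|f\|^4/D$.*

**Proof.** The operator with kernel $\Phi_f$ is positive semi-definite with trace $\|f\|^2$. It commutes with left translations and annihilates constants. An eigenspace with non-zero eigenvalue is therefore a representation without non-zero fixed vectors, and has dimension at least $D$. So every eigenvalue is at most $\|f\|^2/D$. This gives the first and last claims. The other two follow from the Cauchy–Schwarz inequality and $E_gf=0$. ∎

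Let $g_1,\dots,g_q$ be independent and uniform on $\mathcal A_n$. Fix $K\ge1$, and let $f_1,\dots,f_q$ be real functions with
$$E_gf_j=0,\qquad|f_j|\le K,\qquad\sum_jw_j\le K,\quad\text{where }w_j=\|f_j\|^2. \tag{2.2}$$
Indices with $w_j=0$ can be discarded. Put $h_j=f_j^{g_j}$ and $h=(h_1,\dots,h_q)$. In the next three lemmas, $C$ depends only on $K$.

**Lemma 2.2.** *Let $q\le D$. If $J,J'$ are disjoint index sets and $w_j\le\delta$ for $j\in J$, then*
$$E\sup_{\|B\|_{\rm op}\le1}E_g\Big|\sum_{j\in J,\,k\in J'}B_{jk}h_j(g)h_k(g)\Big|\le C(\delta+q/D)^{1/4},$$
*where the supremum is over real matrices.*

**Proof.** For $k\in J'$ define $V_k\phi=(\langle\phi,h_jh_k\rangle)_{j\in J}$. The columns of $B$ have length at most one. Taking $\phi$ to be the sign of the double sum, we see that it suffices to bound $E\sup_\phi\sum_k|V_k\phi|$ over real $\phi$ with $|\phi|\le1$.

Given $(g_j)_{j\in J}$, the $V_k$ are independent. By Lemma 2.1, the conditional mean of $|V_k\phi|^2$ is at most $\sum_j\|\phi h_j\|^2w_k/D\le Kw_k/D$. Gaussian symmetrization (Ledoux and Talagrand, 1991) gives
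$$E\sup_\phi\sum_k|V_k\phi|\le K\sqrt{q/D}+\sqrt{2\pi}\,E\sup_\phi\sum_k\eta_k|V_k\phi|, \tag{2.3}$$
with independent standard normals $\eta_k$.

Now fix $g_1,\dots,g_q$. Put $A=\sum_kV_k^*V_k$ and $A'=\sum_kw_k^{-1}V_k^*V_k$. Let $\Pi$ be the spectral projection of $A'$ for $(\lambda,\infty)$, so that $\Pi\le A'/\lambda$. By the Cauchy–Schwarz inequality,
$$E_\eta\sup_\phi\sum_k|\eta_k|\,|V_k(I-\Pi)\phi|\le\sqrt{K\lambda}.$$
Let $\boldsymbol\eta_k$ be independent standard normal vectors in $\mathbb R^J$. The Sudakov–Fernique inequality gives
$$E_\eta\sup_\phi\sum_k\eta_k|V_k\Pi\phi|\le E_{\boldsymbol\eta}\sup_\phi\sum_k\boldsymbol\eta_k^TV_k\Pi\phi\le\sqrt{\operatorname{tr}(\Pi A)}\le\sqrt{\operatorname{tr}(A'A)/\lambda}.$$

It remains to bound the expectation of
$$\operatorname{tr}(A'A)=\sum_{j,j'\in J}\ \sum_{k,k'\in J'}w_k^{-1}\langle h_jh_k,h_{j'}h_{k'}\rangle^2.$$
The squared inner product has expectation $E_{g,g'}P_{jj'}P_{kk'}$, where
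$$P_{jj'}(g,g')=E\,h_j(g)h_{j'}(g)h_j(g')h_{j'}(g').$$
For $j\ne j'$ we have $P_{jj'}=\Phi_{f_j}\Phi_{f_{j'}}$. By Lemma 2.1, this is bounded by $w_jw_{j'}$ and has $L^1$ norm at most $w_jw_{j'}/D$. On the diagonal,
$$0\le P_{jj}=w_j^2+\Phi_{f_j^2-w_j}\le K^2w_j,\qquad\|f_j^2-w_j\|^2\le K^2w_j.$$
Hence $E_{g,g'}P_{jj'}P_{kk'}$ is at most $K^4/D$ times the product of the weights of the distinct indices among $j,j',k,k'$, plus $w_j^2w_k^2$ when $j=j'$ and $k=k'$. Summing gives $E\operatorname{tr}(A'A)\le C(\delta+q/D)$. Take $\lambda=(\delta+q/D)^{1/2}$ and return to (2.3). ∎

**Lemma 2.3.** *For $j\le q$, let $\mathcal F_j$ be a set of at most $N$ complex functions $\chi$ on $\mathcal A_n$ with $|\chi|\le1$ and $E_g|\chi-E_g\chi|\le\theta_j$. Suppose $\sum_j\theta_j\le\Theta$. Then for every $\lambda>0$,*
$$E\max_{\chi_j\in\mathcal F_j}\Big|E_g\prod_j\chi_j^{g_j}-\prod_jE_g\chi_j\Big|\le\frac{\Theta\log N+e^\lambda\sqrt{2\Theta q/D}}{\lambda}.$$

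**Proof.** We may assume $\theta_1\ge\dots\ge\theta_q>0=\theta_{q+1}$. By telescoping, the difference is at most $\sum_k\Delta_k$, where
$$\Delta_k=\Big|E_g\Big[(\chi_k^{g_k}-E_g\chi_k)\prod_{j<k}\chi_j^{g_j}\Big]\Big|\le\theta_k.$$
By Lemma 2.1, $E(\Delta_k\mid g_1,\dots,g_{k-1})\le\nu_k:=\sqrt{2\theta_k/D}$. By convexity, the conditional mean of $e^{\lambda\Delta_k/\theta_k}$ is at most $\exp(e^\lambda\nu_k/\theta_k)$. There are at most $N^m$ choices of $\chi_1,\dots,\chi_m$, so Jensen's inequality gives
$$E\max\sum_{k\le m}\frac{\Delta_k}{\theta_k}\le\frac1\lambda\sum_{k\le m}\Big(\log N+\frac{e^\lambda\nu_k}{\theta_k}\Big).$$
Multiply by $\theta_m-\theta_{m+1}$, sum over $m$, and use $\sum_k\nu_k\le\sqrt{2\Theta q/D}$. ∎

**Lemma 2.4.** *Let $h'=(f_j(\pi_j))_{j\le q}$, with $\pi_j$ independent and uniform on $\mathcal A_n$. Let $Q$ range over the real polynomials $Q(v)=v^TBv+b^Tv$ with $B$ symmetric, $\|B\|_{\rm op}\le K$ and $|b|\le K$. As $q/D\to0$, uniformly under (2.2),*
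$$E\sup_Q\big|E_ge^{\mathrm iQ(h(g))}-Ee^{\mathrm iQ(h')}\big|\to0.$$

**Proof.** Fix $\delta\in(0,1)$. Let $J_0=\{j:w_j\le\delta\}$. Its complement $J_1$ has at most $K/\delta$ elements. Put
$$Q_0(v)=Q(v_{J_1})+\sum_{j\in J_0}B_{jj}v_j^2,$$
where $v_{J_1}$ is $v$ with the other coordinates set to zero.

The difference $Q-Q_0$ has three parts. Lemma 2.2 applies directly to the part joining $J_0$ and $J_1$. The off-diagonal part within $J_0$ is four times the average, over all $J\subset J_0$, of $\sum_{j\in J,k\in J_0\setminus J}B_{jk}v_jv_k$. So Lemma 2.2 applies to it too. For the linear part,
$$E_g\Big(\sum_{j\in J_0}b_jh_j\Big)^2\le K^2\Big(\delta+\Big(\sum_{j\ne k}\langle h_j,h_k\rangle^2\Big)^{1/2}\Big),$$
and $E\langle h_j,h_k\rangle^2\le w_jw_k/D$. Thus
$$E\sup_QE_g|(Q-Q_0)(h)|\le C(\delta+q/D)^{1/4}.$$
By independence, $E|(Q-Q_0)(h')|^2\le C\delta$ for every $Q$.

Next round $B_{jj}$, $j\in J_0$, toward zero to a multiple of $\delta$. Split $[-K,K]$ into intervals so short that each $Q(v_{J_1})$ varies by at most $\delta$ on every product of them. Up to an $L^1$ error $C\delta$, for both $h$ and $h'$, the function $e^{\mathrm iQ_0}$ is then a sum of at most $N'$ products $\prod_j\chi_j$ with coefficients of modulus one. For $j\in J_1$, $\chi_j$ is the indicator that $f_j$ lies in one of the intervals. For $j\in J_0$, $\chi_j=e^{\mathrm itf_j^2}$ with $t\in\delta\mathbb Z\cap[-K,K]$.

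Lemma 2.3 applies with $\theta_j=(2K+1/\delta)w_j$, and $N,N',\Theta$ depend only on $K$ and $\delta$. Let $q/D\to0$, then $\lambda\to\infty$, then $\delta\to0$. ∎

**Proof of Theorem 1.1.** The variables $H_{ij}$ and $W_{ij}$ have the same law. Replacing $\kappa_{ij}$ by $\kappa_{ij}\mathbf 1\{|\kappa_{ij}|\le M\}$ therefore changes each matrix by expected rank at most $\sum_{i\ne j}P(|H_{ij}|>M)$. By (a) and (1.3), we may assume
$$|\kappa_{ij}|\le M,\qquad\sum_mr_m\le Cp,\quad\text{where }r_m=\sum_jEH_{mj}^2.$$
Both expected spectral distributions are then tight. It suffices to compare their Stieltjes transforms at a fixed $z$ with $\operatorname{Im}z>0$.

Put $k_{ij}(u)=\kappa_{ij}(x_i,ux_j)$. Take independent uniform $g_1,\dots,g_p\in\mathcal A_n$, independent of everything else. Define symmetric matrices with zero diagonals by
$$H^{(m)}_{ij}=\begin{cases}k_{ij}(g_i^{-1}g_j),&i<j\le m,\\ k_{ij}(\pi_{ij}),&i<j,\ j>m.\end{cases}$$
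Then $H^{(1)}=W$. Also $H^{(p)}_{ij}=\kappa_{ij}(g_ix_i,g_jx_j)$, so $H^{(p)}$ has the law of $H$.

The matrices $H^{(m)}$ and $H^{(m-1)}$ have the same minor when row and column $m$ are deleted. Its resolvent $G$ at $z$ involves neither $g_m$ nor $(\pi_{jm})_{j<m}$. For $j<m$, put $a_j=E_uk_{jm}(u)$ and $f_j=k_{jm}-a_j$. For $j>m$, put $a_j=W_{mj}$. The deleted columns, without their diagonal entries, are
$$v=a+h(g_m)\qquad\text{and}\qquad v=a+h',$$
where $q=m-1$ and $h,h'$ are padded with zeros. By the Schur complement formula, the trace of the full resolvent is
$$\operatorname{tr}G+\Psi(v^TGv,v^TG^2v),\qquad\Psi(z_1,z_2)=-\frac{1+z_2}{z+z_1}.$$
The arguments lie in the closed set $\{|z_2|\le\operatorname{Im}z_1/\operatorname{Im}z\}\subset\mathbb R^4$. On this set $\Psi$ is continuous and $|\Psi|\le1/\operatorname{Im}z$.

Fix $K\ge2M$. The event $\{|a|^2+\sum_jw_j\le K\}$ depends only on $X$ and $(\pi_{mj})_{j>m}$, and fails with probability at most $r_m/K$. On this event, the average of $|v|^2$ over $g_m$, or over $(\pi_{jm})_{j<m}$, is at most $K$. The arguments of $\Psi$ are thus uniformly tight. By the theorems of Tietze and Weierstrass, we may replace $\Psi$ by a fixed trigonometric polynomial, at an arbitrarily small cost in conditional expectation.

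Each term of this polynomial is a bounded multiple of $e^{\mathrm iQ(v-a)}$, with $Q$ as in Lemma 2.4 for a larger constant. The polynomial $Q$ depends on $g_1,\dots,g_{m-1}$, which the supremum in that lemma allows. Since $q/D\le p/(n-1)\to0$, we obtain, uniformly in $m$,
$$\big|E\operatorname{tr}(H^{(m)}-z)^{-1}-E\operatorname{tr}(H^{(m-1)}-z)^{-1}\big|\le o(1)+\frac{2r_m}{K\operatorname{Im}z}.$$
Sum over $m$, divide by $p$, and let $n\to\infty$ and then $K\to\infty$. ∎

From now on the entries are i.i.d. In each proof below, $u_{ki}$ is $x_{ki}$ divided by a normalizing constant, $u,u'$ are independent copies of $u_{11}$, and $s=s_n>0$ is a scale. Put
$$S_i=\sum_ku_{ki}^2,\qquad t_i=S_i^{-1/2}\sum_ku_{ki},\qquad Z_{ij}=\frac{\sum_ku_{ki}u_{kj}}{s\sqrt{S_iS_j}}\ \ (i\ne j),\qquad Z_{ii}=0,$$
with $0/0=0$. The expected number of constant columns is $o(p)$, so by (a) they can be ignored. With $\Lambda=\operatorname{diag}((1-t_i^2/n)^{-1/2})$ and $t=(t_i)$, direct calculation gives
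$$\frac{R_n-I}{s}=\Lambda\Big(Z+\frac{\operatorname{diag}(t_i^2)-tt^T}{ns}\Big)\Lambda. \tag{2.4}$$
By (a) and (c),
$$(R_n-I)/s\approx Z\quad\text{if } ns\to\infty\text{ and both }t_1\text{ and }(EF^Z)\text{ are tight}. \tag{2.5}$$
Also, for symmetric $\psi=\psi(u,u')$, expanding the variance gives
$$\operatorname{Var}\Big(\frac1n\sum_{k,l}\psi(u_{k1},u_{l2})\Big)\le E\psi^2+2nE\big[E(\psi\mid u)^2\big]. \tag{2.6}$$

**Proof of Theorem 1.2.** (i) We may assume $E\xi=0$ and, passing to subsequences, $\sigma_n\to\sigma$. Put $s=\sqrt{p/n}$, $u_{ki}=x_{ki}/b_n$ and $\bar u=u\mathbf 1\{|u|\le1\}$. For $\xi\in\mathrm{DAN}$, each of
$$x^2P(|\xi|>x),\qquad xE|\xi|\mathbf 1\{|\xi|>x\},\qquad x^{-2}E\xi^4\mathbf 1\{|\xi|\le x\}$$
is $o(\ell(x))$ (Csörgő, Szyszkowicz and Wang, 2003, Lemma 1). Hence
$$nP(|u|>1)\to0,\qquad nE\bar u\to0,\qquad nE\bar u^2\to1,\qquad nE\bar u^4\to0. \tag{2.7}$$
So $S_1\to1$ in probability and $t_1$ is tight. Also $n/b_n^2$ is bounded, whence $b_ns\to\infty$.

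Let $\zeta=\bar u\bar u'/s$ and $\psi=\zeta\mathbf 1\{|\zeta|\le1\}$. For every Borel set $B$,
$$npE\zeta^2\mathbf 1\{|\zeta|\in B\}=(nE\bar u^2)^2\,P\big(UU'/(b_n^2s)\in B\big).$$
Take $B=(1/M,M]$ with $M>1$. Given $U'$, the event confines $U$ to an interval $(y,M^2y]$ with $y\ge b_ns/M$. Its probability is at most
$$\sup_{y\ge b_ns/M}\frac{\ell(M^2y)-\ell(y)}{\ell(y)}\to0.$$
Since $M$ is arbitrary,
$$npP(|\zeta|>1)\to0,\qquad npE\psi^4\to0,\qquad npE\psi^2\to\sigma^2. \tag{2.8}$$
Next, $np|E\psi|\le s(nE\bar u)^2+npE\zeta^2=O(1)$. Moreover,
$$|E(\psi\mid u)|\le\frac{|\bar u|}{sb_n}\sup_{y\ge b_ns}|E\xi\mathbf 1\{|\xi|\le y\}|,$$
and the supremum tends to zero. Therefore
$$npE\big[E(\psi\mid u)^2\big]\to0. \tag{2.9}$$

Let $H_{ij}=\sum_k\psi(u_{ki},u_{kj})$ for $i\ne j$. The estimates above give $pEH_{12}^2=O(1)$ and
$$pEH_{12}^4\le Cp\big(nE\psi^4+(nE\psi^2)^2+(nE\psi)^4\big)\to0.$$
By (2.7) and (2.8), the two truncations have expected rank $o(p)$. Thus (c), (2.5) and Theorem 1.1 give $2T_n\approx Z\approx H\approx W$.

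Let $\mu_{ij}$ and $v_{ij}$ be the mean and variance of $W_{ij}$ given $X$. Apply (d) to $c_{kl}=\psi(u_{k1},u_{l2})$. By (2.6), (2.9) and the bound on $E\psi$, we have $pE\mu_{12}^2\to0$. Also
$$npEc_{1\cdot}^2\le pE\psi^2+npE\big[E(\psi\mid u)^2\big]\to0.$$
So (2.1) shows that $pv_{12}-(p/n)\sum_{k,l}c_{kl}^2\to0$ in $L^1$. The mean of $(p/n)\sum c_{kl}^2$ tends to $\sigma^2$. Since $E(p\psi^2\mid u)\le C\bar u^2$, its variance is at most $p^2E\psi^4+CnE\bar u^4\to0$, by (2.6). Hence $E|pv_{12}-\sigma^2|\to0$.

With independent standard normals $\eta_{ij}$, define the symmetric zero-diagonal matrix
$$W'_{ij}=\min\Big(1,\frac{\sigma}{\sqrt{pv_{ij}}}\Big)(W_{ij}-\mu_{ij})+\sqrt{(\sigma^2/p-v_{ij})_+}\;\eta_{ij},\qquad i<j,$$
where the first term is zero if $v_{ij}=0$. Then
$$pE(W'_{12}-W_{12})^2\le pE\mu_{12}^2+E|pv_{12}-\sigma^2|\to0,$$
so $W\approx W'$. Given $X$, the entries $W'_{ij}$, $i<j$, are independent with mean zero and variance $\sigma^2/p$. Since $pE(W'_{12})^4\to0$, Lindeberg's condition holds conditionally, in probability. Pastur's form of Wigner's theorem (Bai and Silverstein, 2010, Theorem 2.9), applied along almost sure subsequences, gives $EF^{W'}\to SC_{2\sigma}$. This proves (i).

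(ii) By (i), we need only show that $F^{T_n}\to SC_1$ forces $\xi\in\mathrm{DAN}$. Let $y_i$ be $x_i$ centered and scaled to unit length, or zero if $x_i$ is constant. Put $m_i=\max_k|y_{ki}|$, $s=\sqrt{p/n}$, and
$$\bar H_{ij}=s^{-1}\sum_ky_{ki}y_{kj}\mathbf 1\{|y_{ki}y_{kj}|\le\sqrt s\}\quad(i\ne j),\qquad\bar H_{ii}=0.$$
The array $c_{kl}=y_{k1}y_{l2}/s$ has sum zero and sum of squares at most $n/p$. By exchangeability we may permute $y_2$ at random and use (d). This gives $P(\bar H_{12}\ne\rho_{12}/s)\le s/p$, so $\bar H\approx2T_n$. The permutation mean of $\bar H_{12}$ has modulus at most $\sqrt s/p$. By (2.1),
$$pE\bar H_{12}^2\le1-E\,m_1^2m_2^2\mathbf 1\{m_1m_2>\sqrt s\}+o(1)=1-(Em_1^2)^2+o(1).$$
Since $EF^{\bar H}\to SC_2$, Fatou's lemma shows that the left side has lower limit at least one. Thus $m_1\to0$ in probability, and
$$\frac{\max_k|x_{k1}|}{|x_1|}\le2m_1+\frac{|x_{11}|}{|x_1|}\to0$$
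in probability. By O'Brien (1980), the ratio on the left tends to zero in probability if and only if $\xi\in\mathrm{DAN}$. ∎

**Proof of Corollary 1.1.** (i) Eventually $b_n\sqrt{p/n}\ge1$, so $\sigma_n\ge\ell(\sqrt{b_n})/\ell(b_n)$. This gives sufficiency.

For necessity, Theorem 1.2 gives $\xi\in\mathrm{DAN}$ and $\sigma_n\to1$. The sequence $b_n$ is regularly varying of index $1/2$, so eventually $\sqrt{p/n}\le b_n^{-\delta/2}$. With $a=1-\delta/4$, we get $1-\sigma_n^2\ge P(U>b_n^a)^2$. Hence $\ell(b_n^a)/\ell(b_n)\to1$. Since $b_{n+1}/b_n\to1$, it follows that $\ell(x^a)/\ell(x)\to1$. Iteration and monotonicity give $\ell(x^2)/\ell(x)\to1$.

(ii) Here $\ell(x)\sim2c\log x$, so $\log U/\log b_n$ converges in law to the uniform distribution on $[0,1]$. Also $\log(b_n^2\sqrt{p/n})/\log b_n\to1+\theta$. The sum of two independent uniform variables exceeds $1+\theta$ with probability $(1-\theta)^2/2$. ∎

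**Proof of Theorem 1.3.** We may assume $c=1$, and $E\xi=0$ if $\alpha>1$. Put
$$u_{ki}=n^{-1/\alpha}x_{ki},\qquad\lambda=\log(n/p),\qquad s=(p\lambda/n)^{1/\alpha},\qquad\beta=\alpha/2,\qquad\gamma=\Gamma(1-\beta).$$
Then $s\to0$, $n^{1/\alpha}s\to\infty$, $ns\to\infty$ and $\alpha\log(1/s)\sim\lambda$. We have $nP(|u|>t)\le Ct^{-\alpha}$ for all $t>0$. The ratio of $nP(|u|>t)$ to $t^{-\alpha}$ tends to one uniformly for $t\ge\epsilon s$, for each $\epsilon>0$. By the stable limit theorem, $S_1$ converges in law to a positive, continuously distributed $S$ with
$$Ee^{-tS}=e^{-\gamma t^\beta}. \tag{2.10}$$

Fix $K>1$; constants may now depend on $K$. Put $\bar u=u\mathbf 1\{|u|\le K\}$. In each of the three cases for $\alpha$, both $nE\bar u$ and $nE\bar u^2$ are bounded. As $K$ is arbitrary, $t_1$ is tight. By (2.5), it suffices to find the limit of $EF^Z$.

Let $\chi$ be the indicator of $[K^{-2},K^2]$. Put $d_i=S_i^{-1/2}\chi(S_i)$ and
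$$H_{ij}=\chi(S_i)\chi(S_j)Z_{ij}=d_id_j\sum_k\bar u_{ki}\bar u_{kj}/s,\qquad i\ne j.$$
By (a),
$$\limsup_n\|EF^Z-EF^H\|_\infty\le2P(\chi(S)=0). \tag{2.11}$$
The corresponding matrix in (1.2) is $W_{ij}=d_id_jV_{ij}$. Here $V=V_{12}=\sum_k\zeta_k$, with $\zeta_k=\bar u_{k1}\bar u_{\pi(k)2}/s$ and $\pi$ a uniform even permutation. Unconditionally, the $\zeta_k$ are i.i.d. copies of $\zeta=\bar u\bar u'/s$.

*Step 1: one product.* Let $N_n(t)=npP(|\zeta|>t)$. We claim that, for $t>0$,
$$N_n(t)\to t^{-\alpha},\qquad N_n(t)\le Ct^{-\alpha}(1+\log_+(1/t)). \tag{2.12}$$
With $r=ts$,
$$\frac npN_n(t)=nE\Big[\mathbf 1\{r/K<|u|\le K\}\;nP\big(r/|u|<|u'|\le K\,\big|\,u\big)\Big].$$
The inner factor is at most $C(|u|/r)^\alpha$. For fixed $t$, it equals $(1+o(1))(|u|/r)^\alpha+O(1)$ uniformly, and the $O(1)$ term contributes $O(r^{-\alpha})$. Integration by parts shows that $nE|u|^\alpha\mathbf 1\{r/K<|u|\le K\}$ is at most $C(1+\log_+(K^2/r))$, and is asymptotic to $\lambda$ for fixed $t$. This proves (2.12).

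*Step 2: one entry.* For fixed $\epsilon>0$ we have
$$npE\zeta\mathbf 1\{|\zeta|\le\epsilon\}=O(1).$$
For $\alpha<1$, integrate (2.12) over $(0,\epsilon)$. For $\alpha=1$, use symmetry. For $\alpha>1$, integrate (2.12) over $(\epsilon,\infty)$ and note that $np|E\zeta|=O(p/(ns))=O(1)$.

Let $V^\epsilon=\sum_k\zeta_k\mathbf 1\{|\zeta_k|\le\epsilon\}$ and $\omega(\epsilon)=\int_0^\epsilon t^{1-\alpha}(1+\log_+(1/t))\,dt$. It follows that
$$\limsup_npE(V^\epsilon)^2\le C\omega(\epsilon),\qquad\limsup_npE\min(V^2,\epsilon^2)\le C\omega(\epsilon). \tag{2.13}$$
The second bound uses $pP(V\ne V^\epsilon)\le N_n(\epsilon)$. Since $\omega(M)/M^2\to0$ as $M\to\infty$, condition (1.3) holds. Hence $H\approx W$.

Let $\mathcal N_t=\#\{k:|\zeta_k|>t\}$, and take $\epsilon,\delta\in(0,t)$. We have $E\mathcal N_\epsilon(\mathcal N_\epsilon-1)=O(p^{-2})$. On $\{\mathcal N_\epsilon\le1\}$, the variables $\mathbf 1\{|V|>t\}$ and $\mathcal N_t$ differ only if $|V^\epsilon|>\delta$ or some $|\zeta_k|$ lies in $(t-\delta,t+\delta]$. So
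$$\limsup_npE\big|\mathbf 1\{|V|>t\}-\mathcal N_t\big|\le C\omega(\epsilon)/\delta^2+(t-\delta)^{-\alpha}-(t+\delta)^{-\alpha}.$$
Letting $\epsilon\to0$ and then $\delta\to0$ shows that the left side is zero.

Next,
$$pE(\mathcal N_t\mid X)=\frac pn\sum_{k,l}\mathbf 1\{|\bar u_{k1}\bar u_{l2}|>ts\}$$
has mean $N_n(t)$. Since $pP(|\zeta|>t\mid u)\le C|\bar u|^\alpha/(t^\alpha\lambda)$, inequality (2.6) bounds its variance by
$$\frac pnN_n(t)+\frac{C\,nE|\bar u|^{2\alpha}}{t^{2\alpha}\lambda^2}\to0.$$
We conclude that
$$E\big|pP(|V|>t\mid X)-t^{-\alpha}\big|\to0,\qquad t>0. \tag{2.14}$$

For $\operatorname{Re}y\ge0$, let $\varphi(t)=1-e^{-yt^2}$, so that $\int_0^\infty\varphi(t)\alpha t^{-\alpha-1}dt=\gamma y^\beta$. For $a\ge0$ and $\epsilon<1$,
$$\Big|\varphi(a)-\int_\epsilon^{1/\epsilon}\varphi'(t)\mathbf 1\{a>t\}\,dt\Big|\le|y|\min(a^2,\epsilon^2)+2\cdot\mathbf 1\{a>1/\epsilon\}.$$
Integrate this against $p$ times the conditional law of $|V|$, and against $\alpha a^{-\alpha-1}da$. Use (2.13) and (2.14), and let $\epsilon\to0$. For each $M$ we obtain
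$$E\sup_{\operatorname{Re}y\ge0,\ |y|\le M}\big|pE(1-e^{-yV^2}\mid X)-\gamma y^\beta\big|\to0. \tag{2.15}$$

*Step 3: the resolvent.* Fix $w>0$ and put $r_j=-\mathrm i[(W-\mathrm iw)^{-1}]_{jj}$. Then $\operatorname{Re}r_j\ge0$ and $|r_j|\le1/w$. Let $G$ be the resolvent at $\mathrm iw$ of $W$ with its first row and column deleted. With $v=(d_jV_{1j})_{j\ge2}$, the Schur formula reads
$$r_1=\frac1{w+d_1^2\Sigma},\qquad\Sigma=-\mathrm iv^TGv,\qquad\operatorname{Re}\Sigma\ge0. \tag{2.16}$$

The off-diagonal terms of $v^TGv$ sum to $o_P(1)$. Indeed, the off-diagonal part of $G$ has norm at most $2/w$, and $|v|$ is tight by (2.13). The coordinates with $|V_{1j}|\le\epsilon$ have expected total square at most $C\omega(\epsilon)+o(1)$. So it suffices to show, for fixed $\epsilon$, that
$$\sum_{j\ne k}|G_{jk}|\mathbf 1\{|V_{1j}|>\epsilon,\ |V_{1k}|>\epsilon\}\to0$$
in probability. Given $X$, the $V_{1j}$ are independent of each other and of $G$. By (2.14), the conditional mean of this sum is $\epsilon^{-2\alpha}p^{-2}\sum_{j\ne k}|G_{jk}|+o_P(1)$. It tends to zero because $\sum_{j,k}|G_{jk}|\le p^{3/2}/w$.

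Put $y_j=-\mathrm id_j^2G_{jj}$. We have shown that $\Sigma=\sum_{j\ge2}y_jV_{1j}^2+o_P(1)$. Conditional independence and (2.15) give, for $t>0$,
$$E(e^{-t\Sigma}\mid X,G)=\exp\Big(-\gamma t^\beta\,\frac1p\sum_{j\ge2}y_j^\beta\Big)+o_P(1). \tag{2.17}$$

Let $Y_n=p^{-1}\sum_j(d_j^2r_j)^\beta$. Changing one row and column of $W$ changes its resolvent by at most $4/w$ in trace norm. It therefore changes $(r_j)$ by at most $4/w$ in $\ell^1$. The function $y^\beta$ is a uniform limit of Lipschitz functions on $\{\operatorname{Re}y\ge0,\ |y|\le K^2/w\}$. Hence the average in (2.17) is $Y_n+o(1)$. McDiarmid's inequality, with the elements used in (b), also gives $Y_n-EY_n\to0$ in probability.

Pass to any subsequence on which $EY_n$ converges, and call the limit $Y^{(K)}$. Its real part is non-negative, and $E(e^{-t\Sigma}\mid X)\to e^{-\gamma t^\beta Y^{(K)}}$ in probability. The law of $(W,(d_j))$ is invariant under relabelling, so $EY_n=E(d_1^2r_1)^\beta$. On $\{\chi(S_1)=1\}$, formula (2.16) gives
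$$d_1^2r_1=\frac1{wS_1+\Sigma},\qquad r_1=\frac{S_1}{wS_1+\Sigma}.$$
Use $a^{-b}=\Gamma(b)^{-1}\int_0^\infty t^{b-1}e^{-ta}dt$ with $b=\beta$ and $b=1$. Dominated convergence yields
$$Y^{(K)}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}E\big[\chi(S)e^{-twS}\big]e^{-\gamma t^\beta Y^{(K)}}dt, \tag{2.18}$$
$$\lim Er_1=\int_0^\infty E\big[\chi(S)Se^{-twS}\big]e^{-\gamma t^\beta Y^{(K)}}dt+\frac{P(\chi(S)=0)}w. \tag{2.19}$$

*Step 4: the equation.* By (2.10) and (2.18), $Y^{(K)}$ is bounded uniformly in $K$ and in the choice of subsequence. Every limit point $Y$ as $K\to\infty$ has $\operatorname{Re}Y\ge0$ and satisfies
$$Y=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-\gamma t^\beta(w^\beta+Y)}dt=\frac{c_\beta}{w^\beta+Y},\qquad c_\beta=\frac{\sin\pi\beta}{\pi\beta}.$$
This quadratic has one positive and one negative root, so
$$Y=\tfrac12\big(\sqrt{w^\alpha+4c_\beta}-w^\beta\big).$$
By (2.10), $ESe^{-twS}=\gamma\beta(tw)^{\beta-1}e^{-\gamma(tw)^\beta}$. So the right side of (2.19) tends to $w^{\beta-1}/(w^\beta+Y)$ as $K\to\infty$. Together with (2.11) and $H\approx W$, this gives, for every $w>0$,
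$$\frac1pE\operatorname{tr}(Z-\mathrm iw)^{-1}\to\frac{2\mathrm i}{w\big(1+\sqrt{1+4c_\beta w^{-\alpha}}\big)}.$$
The limit is asymptotic to $\mathrm i/w$ as $w\to\infty$, so $EF^Z$ converges weakly to a probability law. Since $\tau_n=(4c_\beta)^{1/\alpha}s$, rescaling and analytic continuation give (1.5).

The transform (1.5) extends continuously to $\mathbb R\setminus\{0\}$, and is $o(1/w)$ at $z=\mathrm iw$ as $w\to0$. Hence $\mu_\alpha$ is absolutely continuous, and Stieltjes inversion gives $f_\alpha$. ∎

**Proof of Remark 3.** For $\alpha<1$, the preceding proof used $ns\to\infty$ only to apply (2.5). So $t_1$ and $(EF^Z)$ remain tight when $ns\to0$. Then $nsZ$ is the sum of a matrix of norm $o(1)$ and a matrix of expected rank $o(p)$. Multiplying (2.4) by $ns$ and using (a) and (c) gives $n(R_n-I)\approx\operatorname{diag}(t_i^2)$. ∎

## References

Bai, Z.D. and Silverstein, J.W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

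Bai, Z.D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**.

Belinschi, S., Dembo, A. and Guionnet, A. (2009). Spectral measure of heavy tailed band and covariance random matrices. *Comm. Math. Phys.* **289**.

Ben Arous, G. and Guionnet, A. (2008). The spectrum of heavy tailed random matrices. *Comm. Math. Phys.* **278**.

Bordenave, C., Caputo, P. and Chafaï, D. (2011). Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph. *Ann. Probab.* **39**.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**.

Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* **2**.

Csörgő, M., Szyszkowicz, B. and Wang, Q. (2003). Donsker's theorem for self-normalized partial sums processes. *Ann. Probab.* **31**.

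Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* **14**.

Dörnemann, N., Fleermann, M. and Heiny, J. (2025). Ties, tails and spectra: on rank-based dependency measures in high dimensions. arXiv:2508.14992.

Dubova, S., Lu, Y.M., McKenna, B. and Yau, H.-T. (2023). Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. arXiv:2310.18280.

Gowers, W.T. (2008). Quasirandom groups. *Combin. Probab. Comput.* **17**.

Heiny, J. and Yao, J. (2022). Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. *Ann. Statist.* **50**.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* **22**.

James, G. and Kerber, A. (1981). *The Representation Theory of the Symmetric Group*. Addison-Wesley.

Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. *Sankhyā* **66**, 35–48.

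Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Maller, R.A. (1981). A theorem on products of random variables, with application to regression. *Austral. J. Statist.* **23**.

O'Brien, G.L. (1980). A limit theorem for sample maxima and heavy branches in Galton–Watson trees. *J. Appl. Probab.* **17**.

Sarnak, P. and Xue, X. (1991). Bounds for multiplicities of automorphic representations. *Duke Math. J.* **64**.
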